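# Limits of the tradeoff between frequency variance and delay robustness for linear inverter control in homogeneous power networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverters that provide frequency response must reject power disturbances using noisy and delayed measurements. Jiang, Pates and Mallada observed that the dynamic droop (iDroop) tuning with the smallest frequency variance may tolerate little delay. We ask how much of this conflict remains for proper rational controllers of any order. We keep their setting: a linear swing network with identical buses and controllers, with variance evaluated at zero delay and robustness measured by the delay margin. For each mode, we reduce the exact tradeoff to a minimization over an explicit family with at most four parameters. This gives a lower bound for the network. We then obtain matching upper and lower bounds for local control of any fixed network in two regimes. First, if the optimal droop gain has a finite delay margin, extending that margin by a small $\Delta$ costs variance of exact order $\Delta^3$. A second order controller achieves this order, whereas iDroop pays at least order $\Delta^2$. Second, as measurement noise vanishes, the normalized tradeoff converges to an explicit curve. On this curve, multiplying the margin by a large $\kappa$ multiplies the variance by about $0.155\kappa$, compared with $0.5\kappa$ for droop.

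## I. Introduction

As synchronous generation is retired, more of the grid's frequency response must come from inverters. Their gain has to be large to reject power disturbances, but a large gain amplifies measurement noise and reduces tolerance to delay.

Jiang, Pates and Mallada [1] quantified these effects for iDroop, the first order lead-lag controller of [2]. For homogeneous networks they found the tuning that minimizes the $H_2$ norm, and computed the delay robustness of two limiting tunings. They suggested that the two objectives may be impossible to improve together when power disturbances dominate. Later work extended the analysis of iDroop [3], related the delay margin of simple controllers to inertia [4], gave decentralized stability tests that cover delays [5], and solved unconstrained optimal control problems for classes of passive networks [6]. These results leave open how much of the tradeoff is due to the choice of controller.

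General methods do not settle this question. Tradeoffs between convex specifications can be computed [7], but a delay margin is not such a specification: it excludes a frequency dependent slit from the range of the complementary sensitivity [10]. Work on the achievable delay margin [8]–[10] concerns unstable plants and does not optimize the $H_2$ norm. To our knowledge, the exact tradeoff has not been found even for an integrator.

In this paper we optimize over all proper rational controllers, in the homogeneous model of [1] and with its two performance measures. For a single mode we find the exact tradeoff (Theorem 1). The main step is to show that only one destabilizing gain crossover is ever needed. For local control of a fixed network, with delays that may differ between buses, we show that a small extension of a finite delay margin has cubic cost, and at least quadratic cost for iDroop (Theorem 2). We also find the whole tradeoff curve for local control in the limit of vanishing measurement noise (Theorem 3). Outside these two regimes, our result for networks with more than one bus is only a lower bound.

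The conflict identified in [1] is therefore unavoidable within this controller class, but it is milder than iDroop suggests. In the limit of vanishing noise, doubling the delay margin costs droop $25\%$ more variance, while about $12\%$ suffices for a better controller.

## II. Preliminaries

### A. Power Network Model

We consider a connected network of $n$ buses. Its weighted Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. The phase angles $\theta$ and inverter injections $x$ satisfy

$$m\ddot\theta=-d\dot\theta-L\theta+x+k_pw_p,\qquad \hat x_i=-c(s)e^{-s\tau_i}\big(s\hat\theta_i+k_\omega \hat w_{\omega,i}\big).\tag{1}$$

Here $m,d,k_p,k_\omega>0$, the delays $\tau_i\ge0$ are constant, and $w_p,w_\omega$ are independent unit white noises. A *controller* is any proper real rational function $c$, stable or not. Droop control is a constant $c$, and iDroop is

$$c(s)=\frac{\nu s+\delta r_r^{-1}}{s+\delta},\qquad \nu,r_r>0,\quad\delta\ge0.\tag{2}$$

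Write $c=c_1/c_2$ with coprime polynomials. The network is *stable* if

$$s^{-1}\det\Big(c_2(s)\big((ms^2+ds)I+L\big)+s\,c_1(s)\,\mathrm{diag}(e^{-s\tau_i})\Big)\tag{3}$$

has no zeros in $\operatorname{Re}s\ge0$. The factor $s^{-1}$ removes the uniform shift of angles. The function (3) is of retarded type, and its value at $0$ does not depend on the delays. Hence, as the delays vary, stability can be lost only through a root $j\omega\ne0$ [13].

With equal delays, the network splits into $n$ scalar loops, or *modes*, with plants

$$g_\lambda(s)=\frac{s}{ms^2+ds+\lambda},\qquad\lambda=\lambda_1,\dots,\lambda_n.$$

The common factor $s$ is cancelled when $\lambda=0$. We write $g$ when $\lambda$ is understood.

### B. Performance Measures

*Frequency variance.* Let $J(c)$ be the squared $H_2$ norm from $(w_p,w_\omega)$ to $\dot\theta$ at zero delay. Then $J=\sum_iJ_{\lambda_i}$, where

$$J_\lambda=k_p^2\|gS\|^2+k_\omega^2\|T\|^2,\qquad T=\frac{gc}{1+gc},\qquad S=1-T,\tag{4}$$

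and $\|\cdot\|$ is the $H_2$ norm. We also use (4) to define $J_\lambda$ for any real $T\in H_2$.

*Delay robustness.* Let $\tau_{\rm rob}(c)$ be the supremum of the $\tau$ such that the network is stable whenever all $\tau_i\in[0,\tau)$. Define the margin $\tau_\lambda(c)$ of a single mode in the same way, so that $\tau_{\rm rob}\le\min_i\tau_{\lambda_i}$. For $0<\tau<\infty$ we study

$$\mathcal J(\tau)=\inf\{J(c):\tau_{\rm rob}(c)\ge\tau\},\qquad \mathcal J_\lambda(\tau)=\inf\{J_\lambda(c):\tau_\lambda(c)\ge\tau\}.\tag{5}$$

The best iDroop tuning in [1] has $\delta=0$. It is the constant gain $\nu^*$ with variance $J^*$, where

$$\nu^*=-d+\sqrt{d^2+k_p^2/k_\omega^2},\qquad J^*=nk_\omega^2\nu^*/m.\tag{6}$$

Each mode contributes $J^*/n$. A standard completion of squares shows that no controller does better.

**Lemma 1.** *Let $T^*=\nu^*g/(1+\nu^*g)$. For every real $T\in H_2$,*

$$J_\lambda=J^*/n+k_\omega^2\|(1+\nu^*g)(T-T^*)\|^2\ \ge\ J^*/n+k_\omega^2\|T-T^*\|^2.\tag{7}$$

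*Proof.* On the imaginary axis $\operatorname{Re}g=d|g|^2$, so $k_\omega^2|1+\nu^*g|^2=k_\omega^2+k_p^2|g|^2$. Expand (4) around $T^*$. The cross term is a multiple of the integral over the axis of $T-T^*$ times

$$k_\omega^2\overline{T^*}-k_p^2|g|^2(1-\overline{T^*})=-k_\omega^2\nu^*g.$$

It vanishes because a product of two $H_2$ functions integrates to zero. ∎

When $T$ comes from a controller, $(1+\nu^*g)(T-T^*)=g(c-\nu^*)/(1+gc)$.

## III. Exact Tradeoff for a Single Mode

In this section we compute $\mathcal J_\lambda$. We first express both performance measures through one real function, and then determine its optimal shape.

From now on $p=\omega^2$. Integrals without limits, and the space $L^2$, refer to $d\omega$ on $(0,\infty)$. Put $a=k_p/(mk_\omega)$, and let $N$ be the order of $g$. Then $m^2|g(j\omega)|^2=p^{N-1}/E(p)$, where

$$E=p+(d/m)^2\quad(\lambda=0,\ N=1),\qquad E=(p-\lambda/m)^2+(d/m)^2p\quad(\lambda>0,\ N=2).$$

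Let $D=E+a^2p^{N-1}$. Both $E$ and $D$ are monic of degree $N$ and positive on $[0,\infty)$.

### A. Delay Margin and Variance

We describe a loop by $f(p)=1-2\operatorname{Re}T(j\omega)$. Real functions $T\in H_2$ correspond one to one to elements of $\mathcal H=\{f:1-f\in L^2\}$, through the classical relations [11]

$$T(s)=\frac s\pi\int\frac{1-f}{p+s^2}\,d\omega,\qquad\|T\|^2=\frac1{2\pi}\int(1-f)^2d\omega.\tag{8}$$

Thus $J_\lambda(f)$ is a continuous, convex and coercive quadratic function on $\mathcal H$. For $u>0$, define

$$h_f(u)=\frac{2\sqrt u}{\pi}\int\frac{f(p)}{p-u}\,d\omega,\qquad t_f(u)=\frac{2}{\sqrt u}\operatorname{arccot}h_f(u),\tag{9}$$

where $\operatorname{arccot}$ takes values in $(0,\pi)$ and $\operatorname{arccot}(+\infty)=0$. For rational $f$, the principal value of $h_f(u)$ equals $\operatorname{Im}(1-2T(j\sqrt u))$.

The next lemma restates the usual crossover formula and the crossing direction rule of [12].

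**Lemma 2.** *Let $c$ stabilize a strictly proper real rational plant $g$ at zero delay. The delay margin is the minimum of $t_f(u)$ over the positive zeros $u$ of $f$, or $\infty$ if there are none. The minimum is not attained at a zero with $f'(u)<0$.*

*Proof.* With $\ell=gc$ we have $f=(1-|\ell|^2)/|1+\ell|^2$, so the zeros of $f$ are the gain crossovers. At such a zero, write $\ell(j\sqrt u)=-e^{j\phi}$ with $0<\phi<2\pi$. Then $1-2T=j\cot(\phi/2)$. The first delay that places a root at $j\sqrt u$ is therefore $\phi/\sqrt u=t_f(u)$.

If $f'(u)<0$, implicit differentiation of $\ell(s)e^{-st}=-1$ at this root gives

$$\operatorname{Re}\Big(\frac{ds}{dt}\Big)^{-1}=-\frac1\omega\frac{d}{d\omega}\log|\ell(j\omega)|<0.$$

The loop is then already unstable for slightly smaller delays. ∎

**Lemma 3.** *For each $f\in\mathcal H$ there is a real monic polynomial $Q$ of degree $N$ such that*

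$$J_\lambda'(f)\varphi=\frac{k_\omega^2}{\pi}\int\frac{Df-Q}{E}\,\varphi\,d\omega\qquad\text{for all }\varphi\in L^2.\tag{10}$$

*Proof.* Let $\Psi(s)=\frac{2s}\pi\int\varphi/(p+s^2)\,d\omega$, so that $\operatorname{Re}\Psi=\varphi$ on the axis. Adding $\varphi$ to $f$ adds $\Psi/2$ to $S$. The derivative of $\pi\|T\|^2$ is $-\int(1-f)\varphi\,d\omega$, and that of $\pi\|gS\|^2$ is

$$\int|g|^2\operatorname{Re}(\bar S\Psi)\,d\omega=\int|g|^2(1+f)\varphi\,d\omega-\int|g|^2\operatorname{Re}(S\Psi)\,d\omega.$$

Write $E=\prod_i(p+\zeta_i^2)$, where the $-\zeta_i$ are the poles of $g$. Suppose that $\int\varphi p^l/E\,d\omega=0$ for $0\le l<N$. Then $\Psi$ vanishes at the $\zeta_i$, with multiplicity. So $g(-s)\Psi(s)$ and $gS$ both lie in $H_2$, and the last integral above is zero.

That integral is linear in $\varphi$, so in general it equals $\int\varphi q/E\,d\omega$ for a real polynomial $q$ of degree less than $N$. Collecting terms gives (10). ∎

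### B. Optimal Loop Shape

Fix $\tau>0$. A *pattern* is a list

$$0\le e_1<u_1<e_2<\dots<e_k<u_k,\qquad k\ge0.$$

We say that $f\in\mathcal H$ *fits* the pattern if:

- $f\le0$ almost everywhere on $\bigcup_i(e_i,u_i)$, and $f\ge0$ almost everywhere else;
- $t_f(u_i)\ge\tau$ for every $i$.

The integrand of $h_f(u_i)$ is nonnegative near $u_i$, so this integral is well defined in $(-\infty,\infty]$. The second condition means that $\sqrt{u_i}\,\tau<2\pi$ and $h_f(u_i)\le\cot(\sqrt{u_i}\,\tau/2)$.

By Lemma 2, a controller with $\tau_\lambda\ge\tau$ gives an $f$ that fits the pattern formed by its own sign changes. For a fixed pattern the problem is convex. The difficulty is that $k$ can be arbitrarily large.

We will show that two kinds of function suffice. The first is

$$f=\max(Q,0)/D,\qquad Q\text{ real and monic of degree }N.\tag{11}$$

The second is

$$f(p)=\frac{(p-e)^{N-1}(p-p_1)(p-p_2)}{D(p)\,(p-u)}\ \text{ for }p\notin[p_1,p_2],\qquad f=0\ \text{ on }[p_1,p_2],\tag{12}$$

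where $0<p_1\le u\le p_2$ and $e<p_1$.

**Lemma 4.** *If $f^\circ$ fits some pattern, there is an $f$ with $J_\lambda(f)\le J_\lambda(f^\circ)$ that fits a pattern with $k\le1$. It has the form (11), or the form (12) with $t_f(u)\ge\tau$.*

*Proof.* Let $U$ be the finite set of right endpoints of the given pattern. Let $\mathcal K$ consist of the functions that fit some pattern whose right endpoints lie in $U$. We show that $J_\lambda$ has a minimizer on $\mathcal K$, and that it has the stated form.

*Step 1: existence.* Take a minimizing sequence $f_l$. After passing to a subsequence, the right endpoints $u_1,\dots,u_k$ are fixed, the left endpoints converge to limits $e_i$, and $1-f_l$ converges weakly to some $1-f$. Then $J_\lambda(f)\le\liminf J_\lambda(f_l)$.

Delete the empty intervals $(e_i,u_i)$ and merge those that touch. The limit $f$ has the signs required by the resulting pattern. Each surviving right endpoint satisfies $e_i<u_i<e_{i+1}$, where $e_{k+1}=\infty$. Thus $f_l/(p-u_i)\ge0$ on a fixed neighborhood of $u_i$ for large $l$. For small $\eta>0$,

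$$\int_{|p-u_i|>\eta}\frac{f\,d\omega}{p-u_i}=\lim_l\int_{|p-u_i|>\eta}\frac{f_l\,d\omega}{p-u_i}\le\liminf_l\int\frac{f_l\,d\omega}{p-u_i}.\tag{13}$$

Letting $\eta\downarrow0$ gives $t_f(u_i)\ge\tau$. Hence $f\in\mathcal K$ is a minimizer.

*Step 2: multipliers.* Take any pattern that $f$ fits, with right endpoints in $U$. Consider the convex set of $\varphi\in L^2$ for which $f+\varphi$ has the required signs and all $h_{f+\varphi}(u_i)$ are finite. Its image under

$$\varphi\mapsto\big(J_\lambda'(f)\varphi,\ h_\varphi(u_1),\dots,h_\varphi(u_k)\big)$$

misses the open negative orthant, since otherwise a small step along $\varphi$ would improve $f$ within $\mathcal K$. By separation and Lemma 3, there are $\mu_0,\dots,\mu_k\ge0$, not all zero, such that $\int\Gamma\varphi\,d\omega\ge0$ on this set, where

$$\Gamma=\mu_0\frac{Df-Q}{E}+\sum_i\frac{\mu_i}{p-u_i}.$$

Let $A$ be any bounded measurable set at positive distance from the $u_i$. Taking $\varphi=\pm f1_A$ shows that $\Gamma=0$ almost everywhere on $\{f\ne0\}$. This set has positive measure, so $\mu_0=0$ would force every $\mu_i=0$. We may therefore take $\mu_0=1$.

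Taking $\varphi=\pm1_A$, with the permitted sign, shows that $\Gamma\le0$ on the intervals $(e_i,u_i)$ and $\Gamma\ge0$ off them. Consequently

$$f=\begin{cases}\min(V,0)&\text{on }\bigcup_i(e_i,u_i),\\ \max(V,0)&\text{elsewhere,}\end{cases}\qquad V=\frac1D\Big(Q-E\sum_i\frac{\mu_i}{p-u_i}\Big).\tag{14}$$

The rational function $V$ agrees with $f$ on $\{f\ne0\}$. It is therefore the same for every such pattern that $f$ fits.

*Step 3: the left endpoints.* Suppose that $V>0$ immediately to the right of $e_i$. Then $f=0$ there, so $f$ also fits the pattern in which $e_i$ is moved slightly to the right. For that pattern, (14) gives $f=V>0$ between the old and new endpoints, a contradiction. Hence $V<0$ immediately to the right of $e_i$.

If $e_i>0$, moving it to the left shows in the same way that $V>0$ immediately to its left. In particular $V(e_i)=0$.

*Step 4: counting zeros.* If $k=0$, then (14) is (11). Assume $k\ge1$, and let $k'$ of the multipliers $\mu_1,\dots,\mu_k$ be positive. Then

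$$V=\frac{P}{D\prod_{\mu_i>0}(p-u_i)},\qquad P\text{ monic of degree }N+k'.$$

Mark the $k$ points $e_i$ and the $k'$ poles $u_i$. The function $V$ is negative just to the right of each marked point. It is positive just to the left of each positive marked point, and near infinity. So each marked point is followed by a zero of $V$ that lies before the next marked point, if there is one.

Adding the positive $e_i$, we find at least $2k+k'-1$ distinct positive roots of $P$, and at least $2k+k'$ if $e_1>0$. Since $N\le2$, this forces $k=1$. It also forces $e_1=0$ if $N=1$.

*Step 5: the form of $f$.* Write $u=u_1$. If $k'=1$, Step 4 gives roots $p_1\in(e_1,u)$ and $p_2>u$. When $N=2$ there is one more real root $e$. It equals $e_1$ if $e_1>0$. Otherwise $e\le0$, because $V<0$ just to the right of $0$. Thus (14) is (12).

If $k'=0$, the same reasoning gives $V=(p-e)^{N-1}(p-p_1)/D$. By (14), $h_f(u)$ can be finite only if $V(u)=0$. This is (12) with $p_1=p_2=u$. ∎

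The minimizer need not be rational. The last lemma shows that controllers come arbitrarily close to it.

**Lemma 5.** *If $f$ fits a pattern with $k\le1$, then for every $\varepsilon>0$ there is a controller with $\tau_\lambda(c)>\tau$ and $J_\lambda(c)<J_\lambda(f)+\varepsilon$.*

*Proof.* Suppose first that $k=1$. Replacing $f(p)$ by $f(\rho^2p)$ rescales the pattern and multiplies $t_f(u_1)$ by $\rho$. Dilation is continuous in $L^2$, so we may assume $t_f(u_1)>\tau$. If $\lambda>0$, we may also assume $e_1>0$, by setting $f=0$ on a short initial interval.

According as $k=0$, or $k=1$ with $e_1=0$, or $k=1$ with $e_1>0$, let

$$f_0=1,\qquad f_0=\frac{p-u_1}{p+u_1},\qquad f_0=\frac{(p-e_1)(p-u_1)}{(p+e_1)(p+u_1)}.$$

We make three approximations.

1. Replace $f$ by $f_0$ on small neighborhoods of $0$, $\infty$ and the endpoints. Now $f=f_0w$, where $w\ge0$ and $w-1\in L^2$ has compact support in $(0,\infty)$.
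2. Mollify $w$ and take a convex combination with $1$, so that $w$ is also continuous and positive.
3. Approximate $(w-1)(p+1)^2/p$ uniformly on $[0,\infty]$ by a polynomial in $1/(p+1)$. This makes $w$ rational and positive, with $w(0)=w(\infty)=1$.

Each step changes $f$ in $L^2$, and changes $h_f(u_1)$, by arbitrarily little. For the first step this follows from dominated convergence. For the other two, $f_0$ is bounded and $f_0/(p-u_1)\in L^2$.

The function $T$ given by (8) is now rational, stable and strictly proper. If $\lambda>0$, then $T(0)=(1-f(0))/2=0$. Hence $T/g$ is stable and proper, and $c=T/(g(1-T))$ is a stabilizing controller. The positive zeros of $f$ are those of $f_0$, and they are simple. By Lemma 2, the margin is $t_f(u_1)>\tau$, or $\infty$ when $k=0$. ∎

The main result of this section follows.

**Theorem 1 (Exact modal tradeoff).** *For all $m,d,k_p,k_\omega>0$, $\lambda\ge0$ and $\tau>0$, the value $\mathcal J_\lambda(\tau)$ is the infimum of $J_\lambda(f)$ over the functions (11) and those functions (12) that satisfy $t_f(u)\ge\tau$. For the network (1),*

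$$\mathcal J(\tau)\ge\sum_{i=1}^n\mathcal J_{\lambda_i}(\tau),\tag{15}$$

*with equality when $n=1$.*

*Proof.* By Lemmas 2 and 4, every controller with $\tau_\lambda\ge\tau$ costs at least as much as some listed function. Conversely, every listed function fits a pattern with $k\le1$, so Lemma 5 applies. Inequality (15) follows from (4) and $\tau_{\rm rob}\le\min_i\tau_{\lambda_i}$. ∎

Theorem 1 replaces a search over controllers of all orders by a search over at most four real numbers. Since $f=0$ means $|gc|=1$, it also describes the optimal design (12): the loop gain is held at one throughout a band around the crossover. Such a design may be sensitive to gain errors, which the measures of [1] do not penalize. Any further robustness requirement leaves the lower bound valid.

## IV. Tradeoff under Local Control

In the network, one controller must serve all modes, and the delays may differ between buses. We now treat two regimes in which upper and lower bounds still match.

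### A. Small Increases in Delay Robustness

Assume $\nu^*>d$, or equivalently $k_p/k_\omega>\sqrt3\,d$. This is the case in which the gain $\nu^*$ has finite delay robustness. Its value $\tau^*$, computed in [1], is given by

$$m\omega_*-\frac{\lambda_n}{\omega_*}=\sqrt{\nu^{*2}-d^2},\qquad\tau^*=\frac{\arccos(-d/\nu^*)}{\omega_*},\qquad\omega_*>0.\tag{16}$$

Put $\sigma=m\sqrt{\nu^{*2}-d^2}/\nu^{*2}$ and $\beta=\min(\sigma/2,\tau^*)$, and consider

$$c_\varepsilon(s)=\nu^*\Big(1-\frac{2\beta\omega_*\varepsilon^2}{(s+\varepsilon)^2+\omega_*^2}\Big).\tag{17}$$

This controller depends on the network only through $\lambda_n$.

**Theorem 2 (Cubic cost of additional margin).** *Fix a network (1) with $\nu^*>d$. There are constants $C_1,C_2,C_3>0$, depending on the network and its parameters, such that for all sufficiently small $\Delta>0$:*

*(i) $C_1\Delta^3\le\mathcal J(\tau^*+\Delta)-J^*\le C_2\Delta^3$. The upper bound is achieved by (17) with $\varepsilon=2\omega_*\Delta/\beta$.*

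*(ii) Every iDroop controller with $\tau_{\rm rob}\ge\tau^*+\Delta$ has $J-J^*\ge C_3\Delta^2$.*

*Proof. Lower bound in (i).* Let $\tau_{\rm rob}(c)\ge\tau^*+\Delta$. Then $c\ne\nu^*$, so $\eta=(J(c)-J^*)^{1/3}$ is positive. It suffices to prove $\Delta=O(\eta)$ when $\eta$ is small.

Work in the mode $\lambda_n$, and let $f^*$ correspond to $T^*$. As a function of $\omega$, it has a simple zero at $\omega_*$, where it changes from negative to positive. Also $t_{f^*}(\omega_*^2)=\tau^*$. Apply Lemma 4 with $\tau=\tau^*+\Delta$. By (7) and (8), we obtain an $f$ that fits a pattern with $k\le1$ and satisfies

$$\int(f-f^*)^2d\omega\le2\pi\eta^3/k_\omega^2.$$

For a large fixed $K\ge1$ and small $\eta$, the integral of $f^{*2}$ exceeds this bound on each of the $\omega$-intervals

$$(\omega_*-3K\eta,\ \omega_*-2K\eta),\qquad(\omega_*-K\eta,\ \omega_*),\qquad(\omega_*,\ \omega_*+K\eta).$$

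So $f$ is negative on subsets of positive measure of the first two, and positive on such a subset of the third. It follows that $k=1$, that $|\sqrt{u_1}-\omega_*|\le K\eta$, and that $\sqrt{e_1}<\sqrt{u_1}-\eta$.

The integrand of $h_f(u_1)$ is therefore nonnegative on $|\omega-\sqrt{u_1}|<\eta$, and deleting this window can only decrease the integral. Outside the window, replacing $f$ by $f^*$ changes the integral by $O(\eta^{3/2}\eta^{-1/2})=O(\eta)$, by the Cauchy–Schwarz inequality. Since $f^*$ is smooth, its truncated integral is within $O(\eta)$ of its principal value, which is smooth in $u_1$. Hence

$$h_f(u_1)\ge h_{f^*}(\omega_*^2)-O(\eta).$$

By (9), $\tau^*+\Delta\le t_f(u_1)\le\tau^*+O(\eta)$.

*Upper bound in (i).* We have

$$\frac{c_\varepsilon}{\nu^*}=1+\frac{j\beta\varepsilon^2}{s+\varepsilon-j\omega_*}-\frac{j\beta\varepsilon^2}{s+\varepsilon+j\omega_*}.$$

Thus $\|c_\varepsilon-\nu^*\|_\infty=O(\varepsilon)$ and $\|c_\varepsilon-\nu^*\|^2=O(\varepsilon^3)$. For small $\varepsilon$, the small gain theorem gives stability at zero delay, and (7) gives $J(c_\varepsilon)-J^*=O(\varepsilon^3)$. With $\xi=(\omega-\omega_*)/\varepsilon$, we also have, uniformly in $\omega>0$,

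$$c_\varepsilon(j\omega)=\nu^*\exp\Big(\beta\varepsilon\frac{\xi+j}{1+\xi^2}+O(\varepsilon^2)\Big).\tag{18}$$

Suppose that (3) has a root $j\omega$, with $\omega>0$, for some delays in $[0,\tau^*+\Delta]$. A unit null vector $v$ of the matrix in (3) gives

$$c_\varepsilon(j\omega)\sum_i|v_i|^2e^{-j\omega\tau_i}=-d-j\Big(m\omega-\frac{\bar v^{\mathsf T}Lv}{\omega}\Big).\tag{19}$$

If $\omega>\omega_*$, the last bracket is at least $\sqrt{\nu^{*2}-d^2}+m(\omega-\omega_*)$. By convexity, the right side then has modulus at least $\nu^*(1+\sigma(\omega-\omega_*))$. By (18), the left side has modulus at most $\nu^*(1+\beta(\omega-\omega_*)+O(\varepsilon^2))$. Since $\beta\le\sigma/2$, in every case $\xi\le O(\varepsilon)$. Hence $|c_\varepsilon(j\omega)|\le\nu^*+O(\varepsilon^2)$.

The real part of (19) shows that $\cos(\omega\tau_i-\arg c_\varepsilon)\le-d/|c_\varepsilon|$ for some $i$. The argument of this cosine exceeds $-\pi/2$, so

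$$\omega\tau_i\ge\arccos\Big(-\frac d{|c_\varepsilon|}\Big)+\arg c_\varepsilon\ge\omega_*\tau^*+\frac{\beta\varepsilon}{1+\xi^2}-O(\varepsilon^2).$$

On the other hand, $\omega\tau_i\le\omega(\tau^*+\Delta)\le\omega_*\tau^*+\varepsilon\xi\tau^*+\beta\varepsilon/2+O(\varepsilon^2)$. Together these give

$$\frac{\beta}{1+\xi^2}-\xi\tau^*\le\frac\beta2+O(\varepsilon).$$

For $\xi\le0$ the left side is at least $\beta$, because $\beta\le\tau^*$. For $0\le\xi\le O(\varepsilon)$ it is $\beta-O(\varepsilon)$. Both cases are impossible for small $\varepsilon$. Therefore $\tau_{\rm rob}(c_\varepsilon)\ge\tau^*+\Delta$.

*Part (ii).* For iDroop, $c-\nu^*=(b_1s+b_0)/(s+\delta)$ with real $b_0,b_1$. Let $M$ be its largest modulus for $\omega\in[\omega_*/2,2\omega_*]$. On this interval the moduli of numerator and denominator are nondecreasing, and each grows by a factor of at most $4$. So $|c-\nu^*|\ge M/4$ throughout, and (7) bounds $J-J^*$ below by a positive constant times $M^2/(1+M)^2$.

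It remains to show that $\Delta=O(M)$ when $M$ is small. The gain $|\nu^*g_{\lambda_n}|$ crosses one at $\omega_*$ with nonzero slope. Hence $cg_{\lambda_n}$ has a crossover whose frequency and phase are within $O(M)$ of those for $\nu^*$. Lemma 2 gives $\tau_{\rm rob}\le\tau^*+O(M)$. ∎

The two exponents have a simple explanation. Gaining a margin $\Delta$ requires a change of order $\Delta$ in the controller near the crossover. A first order filter spreads that change over a band of fixed width, whereas (17) confines it to a band whose width is of order $\Delta$.

### B. Networks Dominated by Power Disturbances

We now let $k_\omega\to0$, the regime in which [1] found the conflict. The limiting problem has plant $1/s$ and cost

$$J_\infty(f)=\frac1{2\pi}\int\Big[\frac{(1+f)^2}{p}+(1-f)^2\Big]d\omega.\tag{20}$$

This equals $\|S/s\|^2+\|T\|^2$ whenever $Y=S/s\in H_2$. Indeed, $\|Y\|^2=\frac2\pi\int(\operatorname{Im}Y)^2d\omega$ and $\operatorname{Im}Y=-(1+f)/(2\omega)$.

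For $0<p_1<1<p_2$, put $u=p_1p_2$ and

$$f_{p_1,p_2}(p)=\frac{(p-p_1)(p-p_2)}{(p+1)(p-u)}\ \text{ for }p\notin[p_1,p_2],\qquad f_{p_1,p_2}=0\ \text{ on }[p_1,p_2].\tag{21}$$

Define

$$\Phi(\kappa)=\inf\big\{J_\infty(f):\ f=f_{p_1,p_2},\ \ t_f(p_1p_2)\ge\pi\kappa/2\big\}.\tag{22}$$

All integrals in this two-parameter problem are elementary.

**Theorem 3 (Limiting tradeoff curve).** *Fix a connected network (1), its parameters $m,d,k_p>0$, and $\kappa>1$. Then*

$$\lim_{k_\omega\to0}\frac{\mathcal J(\kappa\tau^*)}{J^*}=\Phi(\kappa).$$

*Proof.* Measure time in units of $1/a$, controller gain in units of $ma$, and variance in units of $ak_\omega^2$. In these units $m=k_p=k_\omega=1$, while

$$d\to0,\qquad L\to0,\qquad J^*\to n,\qquad\kappa\tau^*\to\bar\tau:=\pi\kappa/2.$$

*Lower bound.* By (15), it suffices to show that each mode costs at least $\Phi(\kappa)$ in the limit. Take a sequence of such modes with feasible controllers of bounded cost. Lemma 4 replaces them by functions $f_l$ with $k\le1$ and no greater cost.

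Along a subsequence, $T_l$ and $g_lS_l$ converge weakly in $H_2$, and hence pointwise in $\operatorname{Re}s>0$. Their limits therefore have the form $T$ and $(1-T)/s$. The corresponding $f$ satisfies $J_\infty(f)\le\liminf J_\lambda(f_l)$.

Since $J_\infty(f)$ is finite, $f$ cannot be nonnegative almost everywhere near $0$. The right endpoints of the patterns are bounded. So along a further subsequence $k=1$, the left endpoints tend to $0$, and the right endpoints tend to some $u>0$. Thus $f\le0$ on $(0,u)$ and $f\ge0$ on $(u,\infty)$. The argument (13) still applies, because the truncated kernels converge in $L^1\cap L^2$. It gives $t_f(u)\ge\bar\tau$. In particular $0<h_f(u)<\infty$.

For $\mu>0$, minimize

$$\frac{(1+f)^2}{p}+(1-f)^2+\frac{2\mu f}{p-u}$$

pointwise under these sign constraints. The minimizer $f_\mu$ equals

$$\frac{(p-1)(p-u)-\mu p}{(p+1)(p-u)}$$

where this has the permitted sign, and is zero elsewhere. The roots of the numerator satisfy $0<p_1<1<p_2$ and $p_1p_2=u$. Hence $f_\mu=f_{p_1,p_2}$, with $\mu=(1-p_1)(p_2-1)$.

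Since $|f_\mu|$ is pointwise continuous and nonincreasing in $\mu$, the number $h_{f_\mu}(u)$ is continuous and tends to $0$ as $\mu\to\infty$. As $\mu\downarrow0$, it tends to $\infty$ if $u\ne1$, and to $1$ if $u=1$. In the latter case $h_f(1)<1$, because $\bar\tau>\pi/2$. We can therefore choose $\mu$ with $h_{f_\mu}(u)=h_f(u)$. Integrating the pointwise inequality gives $J_\infty(f)\ge J_\infty(f_\mu)\ge\Phi(\kappa)$.

*Upper bound.* Take any $f$ admissible in (22). For $p<p_1$,

$$\frac{1+f}{p}=\frac2{p+1}+\frac{\mu}{(p+1)(u-p)}.\tag{23}$$

So $(1+f)/p$ is positive, bounded and integrable on $(0,\infty)$. Apply the dilation and the three approximations of Lemma 5, with $e_1=0$. They also change $J_\infty(f)$ and $\int(1+f)/p\,d\omega$ by arbitrarily little. Indeed, $(1+f_0)/p$ is bounded, the second approximation acts away from $0$, and the error of the third is at most a small multiple of $p/(p+1)^2$.

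We obtain a rational $T$ with $S(0)=0$ and $S'(0)=\frac1\pi\int(1+f)/p\,d\omega>0$. The controller $c=sT/S$ is proper, has $0<c(0)<\infty$, and stabilizes $1/s$. By Lemma 2, its margin for this plant exceeds some $\tau'>\bar\tau$. Therefore $R_t(s)=1/(s+c(s)e^{-st})$ is bounded on $\operatorname{Re}s\ge0$, uniformly in $t\in[0,\tau']$.

We claim that, for small $d$ and $L$, the network is stable for all $\tau_i\in[0,\tau']$. The function (3) is nonzero at $s=0$, because $c_2(0)\ne0$, $d+c(0)>0$ and the network is connected. For a unit vector $v$, let

$$z(s)=s^2+ds+s\,c(s)\sum_i|v_i|^2e^{-s\tau_i}.$$

Choose $\eta>0$, independent of $v$, $d$ and the delays, such that $\operatorname{Re}z'>0$ and $\operatorname{Re}c\ge c(0)/2$ on $|s|\le\eta$. Then $z$ is injective on this disk.

A root with $0<|s|\le\eta$ and null vector $v$ would satisfy $z(s)=-\bar v^{\mathsf T}Lv\le0$. Then $z(\bar s)=z(s)$, so $s$ is real. But $z>0$ on $(0,\eta]$, so there is no such root with $\operatorname{Re}s\ge0$.

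For $|s|\ge\eta$ and $\operatorname{Re}s\ge0$, the matrix in (3) is an invertible diagonal matrix times

$$I+\mathrm{diag}(R_{\tau_i}(s))\,(dI+L/s).$$

This is invertible when $d$ and $L$ are small, which proves the claim.

Finally,

$$J_\lambda(c)=\frac1\pi\int\frac{1+|c|^2}{|j\omega+c+d+\lambda/(j\omega)|^2}\,d\omega.$$

The modulus in the denominator is at least $c(0)/2$ for $\omega\le\eta$. For small $d$ and $\lambda$, it is at least $|j\omega+c|/2$ for $\omega\ge\eta$. By dominated convergence, the cost of each mode tends to $\|S/s\|^2+\|T\|^2$, which can be made arbitrarily close to $\Phi(\kappa)$. ∎

The proof shows that (15) is asymptotically exact in this regime. The growth of the curve can also be found. For $0<r<1$, let

$$A(r)=\frac{r(1+r^2)-(1-r^2)^2\operatorname{artanh}r}{2r^4},\qquad B(r)=\frac{(1+r^2)\operatorname{artanh}r-r}{\pi r^2}.$$

**Corollary 1.** *For all $\kappa>1$ we have $\Phi(\kappa)\ge\gamma\kappa$, and $\Phi(\kappa)/\kappa\to\gamma$ as $\kappa\to\infty$, where*

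$$\gamma=\inf_{0<r<1}\frac{A(r)}{8\operatorname{arccot}B(r)}.$$

*Proof.* Let $\mu_r=r^{-2}-1$. Define $\phi_r=-1+\mu_rp/(1-p)$ for $p<r^2$, and $\phi_r=0$ otherwise. Among functions that are nonpositive on $(0,1)$ and nonnegative on $(1,\infty)$, it minimizes $(1+f)^2/p+2\mu_rf/(p-1)$ pointwise. Direct integration gives

$$\int\frac{(1+\phi_r)^2}{p}\,d\omega=A(r),\qquad h_{\phi_r}(1)=B(r).$$

Let $f$ be admissible in (22). Since $B$ takes every positive value, we can choose $r$ with $B(r)=h_f(u)$. Comparing $p\mapsto f(up)$ with $\phi_r$ gives $2\pi J_\infty(f)\ge A(r)/\sqrt u$. Also $\pi\kappa/2\le2\operatorname{arccot}B(r)/\sqrt u$. Hence $J_\infty(f)\ge\gamma\kappa$.

Conversely, fix $r$, take $p_1=r^2u$ and $p_2=r^{-2}$, and let $u\to0$. By (23), $(1+f(up))/p$ converges uniformly to $(1+\phi_r)/p$ on $(0,r^2)$. Beyond $r^2$, $f(up)$ lies in $[0,1]$ and tends to $0$. Moreover $\int(1-f)^2d\omega$ stays bounded. Therefore $h_f(u)\to B(r)$ and $2\pi\sqrt u\,J_\infty(f)\to A(r)$. The margin $t_f(u)$ is continuous in $u$ and tends to infinity, so it takes every large value. Thus $\limsup\Phi(\kappa)/\kappa\le A(r)/(8\operatorname{arccot}B(r))$ for every $r$. ∎

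Numerically, $\gamma\approx0.1554$, attained near $r=0.885$. In the same limit, droop multiplies its margin by $\kappa$ by dividing its gain by $\kappa$, and its normalized variance becomes $(\kappa+\kappa^{-1})/2$. For large $\kappa$, this can be improved by the factor $1/(2\gamma)\approx3.2$ and no more. At $\kappa=2$ droop gives $1.25$, while $(p_1,p_2)=(0.2,2.4)$ gives $\kappa\approx2.03$ with $J_\infty\approx1.123$.

**Remark 1.** No tuning of iDroop reaches the slope $\gamma$ in the limiting problem. For the plant $1/s$ and the controller (2),

$$2\|S/s\|^2=\frac{1+\delta r_r}{\delta+\nu}.$$

The ratio of $\|S/s\|^2$ to the delay margin does not depend on the time scale, so place the unique crossover at $\omega=1$. Write $c(j)=e^{j\psi}$ with $|\psi|<\pi/2$. The margin is then $\pi/2+\psi$, and

$$\nu=\cos\psi+\delta\sin\psi,\qquad\delta r_r^{-1}=\delta\cos\psi-\sin\psi.$$

If $\psi<0$, then $\nu\le1$ and $\delta r_r^{-1}\le\sqrt{1+\delta^2}$, which give $2\|S/s\|^2\ge1/\sqrt2$. If $\psi\ge0$, then $\delta r_r\ge\delta/\cos\psi$, which gives $2\|S/s\|^2\ge1/(\cos\psi\,(1+\sin\psi))$. The maximum of $\cos\psi\,(1+\sin\psi)(\pi/2+\psi)$ is numerically $2.858$. Hence every iDroop controller with margin at least $\pi\kappa/2$ has $J_\infty\ge0.274\kappa$, which is more than $1.7\gamma\kappa$.

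## V. Conclusions and Future Works

For homogeneous swing networks and proper rational controllers, we found the exact tradeoff between delay-free frequency variance and delay margin for each mode. For local control, we found the exact order of the tradeoff near the optimal droop gain, and the whole curve in the limit of vanishing measurement noise. The conflict observed in [1] persists at every controller order, although higher order controllers reduce its cost substantially. The exact network tradeoff between these two regimes remains open, as do the effects of heterogeneous buses and of gain uncertainty.
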